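# The Dependence of Validation Bias on the Horizon, but Not on the Number of States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an estimated Markov decision process a short planning horizon can beat the true one, and it is natural to choose the horizon on held-out data. Held-out values are biased, however, because a trajectory may visit a state more often than that state was sampled. We ask how much of this bias is unavoidable. With $n$ samples per state-action pair and evaluation horizon $H$, we show that the least worst-case bias is $\big(\frac{\sqrt H-1}{\sqrt H+1}\big)^n$, up to a factor polynomial in $n$ and $H$ and with no dependence on the number of states. Thus $\Theta(\sqrt H\log(H/\varepsilon))$ samples are necessary and sufficient for bias $\varepsilon\le1$. The reason is that $t$ steps of any Markov chain, reversible or not, can be reproduced in expectation, to inverse-polynomial accuracy, from $O(\sqrt{t\log t})$ samples per state. We also control the variance. When each state is within reach of at most a $1/K$ fraction of the states, selecting a planning horizon takes $\max\{\sqrt H,H/\log K\}$ samples per pair, up to logarithmic factors in $H/\varepsilon$.

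**Keywords:** reinforcement learning; cross-validation; discount factor; bias correction

## 1. INTRODUCTION

An agent that plans from limited data uses the data twice: to build a model, and to decide how far ahead to trust it. Jiang, Kulesza, Singh and Lewis [1] showed that the second decision matters, and proposed making it by cross-validation. Each candidate horizon yields a policy, which is scored in a model fitted to held-out samples. They observed that this score is biased, unlike its counterpart in supervised learning, and left other validation schemes for future work.

We ask how small the bias of *any* scheme can be. For evaluation horizon $H$, the fitted model has first-order bias as large as $H^2/n$. Rollouts that never reuse a sample do better, reaching bias $\varepsilon$ with $H\log(H/\varepsilon)$ samples per pair. This is the best guarantee for general state spaces that we know of, and it looks hard to improve, since a trajectory can spend all its time in one state.

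We show that $\sqrt H\log(H/\varepsilon)$ samples are enough. For two states this is classical polynomial approximation. The difficulty is that the value is a function of $|S|^2$ unknown probabilities, and general approximation bounds deteriorate with dimension. Our main result removes the dimension altogether, and shows that the two-state chain determines the exact exponential rate. We then find, up to logarithmic factors, how many samples it takes to select a planning horizon in a large MDP without bottleneck states.

Section 2 sets up the problem. Section 3 introduces the estimator, Section 4 gives the optimal bias, and Section 5 treats horizon selection.

## 2. PRELIMINARIES: VALIDATING A POLICY

The MDP has finite state and action spaces, known rewards in $[0,1]$, and unknown transitions. We write $\gamma$ for the evaluation discount factor and assume $H=1/(1-\gamma)\ge2$. A policy chosen independently of the validation data induces a transition matrix $P$, with rows $P_s$, and a reward vector $r$. Its value from an initial distribution $\mu$ is $V=\sum_{t\ge0}\gamma^t\mu P^tr$.

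We write $p\cdot f=\sum_xp(x)f(x)$ and $(a)_k=a(a+1)\cdots(a+k-1)$. The letters $C,c$ denote positive absolute constants.

**Validation bias.** The validator sees $n\ge1$ independent successors of each state. The least bias attainable on all state spaces is
$$\beta_n=\sup_{S,\mu,r}\ \inf_{\widehat V}\ \sup_P\ \big|\mathbb E\widehat V-V\big|.$$
(If rewards are unknown, one further sample per state estimates them without adding bias, since our estimator is linear in $r$.)

**Lists.** Give each state $s$ a list $Y_{s,1},Y_{s,2},\dots$ of states. A walk starts at $X_0\sim\mu$ and moves to $Y_{s,i}$ on its $i$th departure from $s$. For independent lists with laws $\sigma_s$, let $F_t(\sigma)=\mathbb E\,r(X_t)$. This is linear in each $\sigma_s$, so it extends to signed measures. The i.i.d. laws $\sigma_s=P_s^\infty$ give $F_t=\mu P^tr$.

**The two-state chain.** Suppose a state pays 1 and repeats with probability $p$, and otherwise moves to an absorbing state that pays 0. Its value is $v(p)=1/(1-\gamma p)$. Chebyshev showed that, for $a>1$, the best uniform approximation of $1/(a-x)$ on $[-1,1]$ by polynomials of degree at most $n$ has error $(a-\sqrt{a^2-1})^n/(a^2-1)$ [2]. Taking $a=2/\gamma-1$ gives
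$$\min_{\deg g\le n}\ \max_{0\le p\le1}|v(p)-g(p)|=\frac{H-1}{2}\,\tau^n,\qquad \tau=\frac{\sqrt H-1}{\sqrt H+1}.\tag{1}$$

## 3. HORIZON & SAMPLE REUSE

A long list must reuse samples, and reuse creates correlations that the true chain lacks. We cancel them by combining several amounts of reuse with alternating signs.

For a distribution $p$, let $\mathcal B_{p,j}$ be the law of the following list. Draw $Z_1,\dots,Z_j$ independently from $p$, draw weights $w$ uniformly from the simplex, and fill the list independently from $\sum_iw_i\delta_{Z_i}$. This is the Bayesian bootstrap [3]. Define the *signed bootstrap* by
$$\sigma_p^{(n)}=\sum_{j=1}^na_j\mathcal B_{p,j},\qquad a_j=(-1)^{n-j}\binom nj\binom{n+j-1}{n}.$$
The corresponding estimator is
$$\widehat F_t=\sum_{j\in\{1,\dots,n\}^S}\Big(\prod_sa_{j_s}\Big)\,\mathbb E_w\big[\mu\widetilde P_{j,w}^{\,t}r\big],$$
where row $s$ of $\widetilde P_{j,w}$ puts random weights on the first $j_s$ samples of $s$, independently across states. Its expectation is $F_t(\sigma)$ with $\sigma_s=\sigma^{(n)}_{P_s}$.

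Call a signed law $\sigma$ of total mass one *accurate for $p$ with errors $(e_m)$* if the following holds. For every $m\ge1$ and $D\subseteq\{1,\dots,m\}$ there is a probability distribution $\nu$ on $S^D$ such that, for all complex functions with $|f_i|\le1$,
$$\Big|\int\prod_{i\le m}f_i(Y_i)\,d\sigma-\prod_{i\le m}p\cdot f_i\Big|\le e_m\,(3m^2)^{|D|}\ \mathbb E_{y\sim\nu}\prod_{i\in D}|f_i(y_i)|.\tag{2}$$
The last factor ensures that rare transitions cause proportionally small errors. It is what will remove the dependence on $|S|$.

**Theorem 1.** *For every $p$, the signed bootstrap is accurate with errors*
$$e_m=3m^4\inf_{\theta\ge0}(\cosh\theta)^{m-1}e^{-n\theta}\ \le\ 3m^4e^{-n^2/2m}.$$

**Theorem 2.** *For every Markov chain, every $\mu$, every $r$ with $|r|\le1$, and every $t\ge1$ with $n^2\ge2t\log(18t^{10})$,*
$$\big|\mathbb E\widehat F_t-\mu P^tr\big|\le18\,t^{10}e^{-n^2/2t}.$$

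Theorem 2 is proved in Appendix A. It says that $\mu P^t$ is close in total variation to a polynomial of degree $O(\sqrt{t\log t})$ *in each row* of $P$. The total degree cannot be reduced by the usual Chebyshev acceleration: on a long directed cycle, no polynomial in the matrix $P$ of degree below $t$ approximates $P^t$.

Nor does the theorem extend to general statistics of the path. Let a hub move uniformly to one of $N$ states $(i,b_i)$, each of which leads back, where the bits $b_i$ are unknown. A path of length $O(N\log N)$ usually reveals their parity. But the mean of an estimator using $n<N$ samples has degree below $N$ in the bits, so it is uncorrelated with the parity. The proof of Theorem 2 must therefore use the special structure of the walk's endpoint.

PROOF OF THEOREM 1. We expand the error in terms of a polynomial $q$ and forms $\Omega_i$, and then bound each.

*Expansion.* Let $\mathsf Ef=(p\cdot f)\mathbf 1$, and let functions act by multiplication. Define
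$$\Omega_i(f_1,\dots,f_m)=\sum p\cdot(f_1G_1f_2\cdots G_{m-1}f_m),$$
summed over all choices $G_k\in\{\mathsf E,I-\mathsf E\}$ with exactly $i-1$ copies of $\mathsf E$. In particular $\Omega_m=\prod_ip\cdot f_i$.

First let all arguments equal $g$, and let $\omega(x)$ be the formal series whose $m$th coefficient, for $m\ge1$, is $\Omega_1$ with $m$ arguments. Each $\mathsf E$ splits a term into a product, so $\Omega_i=[x^m]\omega^i$. Since $\sum_i\Omega_i=p\cdot g^m$, we have $\sum_{m\ge0}x^m\,p\cdot g^m=1/(1-\omega)$. The uniform weights satisfy $\mathbb E\prod_i w_i^{k_i}=\prod_i k_i!/(j)_m$ when $\sum_i k_i=m$. Hence
$$\int\prod_{i\le m}g(Y_i)\,d\mathcal B_{p,j}=\frac{m!}{(j)_m}[x^m](1-\omega)^{-j}=\sum_{i=1}^m\frac{(i+1)_{j-1}}{(m+1)_{j-1}}\,\Omega_i.$$
Symmetric multilinear forms are determined by their diagonals. Writing $\overline\Omega_i$ for the average of $\Omega_i$ over orderings of its arguments, we obtain
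$$\int\prod_{i\le m}f_i(Y_i)\,d\sigma_p^{(n)}=\sum_{i=1}^mq(i)\,\overline\Omega_i,\qquad q(i)=\sum_ja_j\frac{(i+1)_{j-1}}{(m+1)_{j-1}}.\tag{3}$$

*The polynomial $q$.* For any $\varphi$, the sum $\sum_ja_j\varphi(j)$ is $1/n!$ times the $n$th forward difference of $(j)_n\varphi(j)$ at $j=0$. Thus $q(m)=\sum_ja_j=1$, and the error in (2) consists of the terms $i<m$ of (3).

Vandermonde's identity gives
$$\sum_{i=1}^{m-1}i\,q(i)\frac{(m-i)_k}{k!}=m(m-1)\sum_ja_j\frac{(m+j)_k}{(j+1)_{k+1}}.\tag{4}$$
For $k\le n-2$, the function $(j)_n(m+j)_k/(j+1)_{k+1}$ is a polynomial of degree $n-1$, so (4) vanishes. For $k=n-1$, it is such a polynomial plus $-n(m-n)_{n-1}/(j+n)$, so (4) equals $(-1)^{n-1}m(m-n)_n\,n!/(2n)!$.

The polynomial $q$ has degree $n-1$ and leading coefficient $\binom{2n-1}{n}/(m+1)_{n-1}$. Expanding it in the basis $(m-i)_k/k!$ therefore gives
$$\sum_{i=1}^{m-1}i\,q(i)^2=\frac{m^2}{2n}\,\frac{(m-n)_n}{(m)_n}.$$
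This is zero if $m\le n$. Otherwise, with $k=m-1$, the last ratio is
$$\binom{2k}{k+n}\Big/\binom{2k}{k}\le2\sqrt k\,(\cosh\theta)^{2k}e^{-2n\theta}.$$
By Cauchy–Schwarz and $\sum_{i\le k}1/i\le2\sqrt k$,
$$\sum_{i=1}^{m-1}|q(i)|\le m^2(\cosh\theta)^{m-1}e^{-n\theta}.\tag{5}$$

*The forms $\Omega_i$.* For $|\zeta|=1$, the operator $\mathsf U=\mathsf E+\zeta(I-\mathsf E)$ preserves the $L^2(p)$ norm, and
$$\Psi(\zeta):=p\cdot(\mathsf Uf_1\mathsf Uf_2\cdots f_m\mathsf U\mathbf 1)=\sum_i\zeta^{m-i}\Omega_i.$$
Hence $|\Omega_i|\le\max_\zeta|\Psi(\zeta)|\le1$, which handles $D=\emptyset$.

If $d=|D|\ge1$, the factors indexed by $D$ separate $d+1$ operators of the form $G=\mathsf Uf\mathsf U\cdots\mathsf U$, each with $a\le m$ copies of $\mathsf U$. Expand $\mathsf U=\zeta I+(1-\zeta)\mathsf E$, and group terms by the first and last positions at which $\mathsf E$ is chosen. Between two such positions stands a contraction $G'$, and $\mathsf EG'\mathsf E$ is a multiple of $\mathsf E$ by a scalar of modulus at most one. So, pointwise,
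$$|G\varphi|\le|\varphi|+\Big(2a+4\tbinom a2\Big)\mathsf E|\varphi|\le3m^2\,\mathsf J|\varphi|,\qquad \mathsf J=\frac{I+2m^2\mathsf E}{1+2m^2}.$$
Here $\mathsf J$ is a Markov kernel with stationary distribution $p$. Let $\nu$ be the law of $d$ consecutive states of this stationary chain, in uniformly random order. Then
$$|\overline\Omega_i|\le(3m^2)^{d+1}\,\mathbb E_\nu\prod_{k\in D}|f_k(y_k)|.$$
With (3) and (5) this proves (2). Taking $\theta=n/m$ gives the second bound on $e_m$. □

## 4. VALIDATION BIAS BOUND

Summing Theorem 2 over time already gives a square-root law. Treating single states separately gives the exact exponential rate.

**Theorem 3.** *For all $H\ge2$ and $n\ge1$,*
$$\frac{H-1}{2}\,\tau^n\ \le\ \beta_n\ \le\ C(nH)^{21}\,\tau^n.$$
*In particular, for $H\ge4$ and $0<\varepsilon\le1$, the least $n$ with $\beta_n\le\varepsilon$ is $\Theta(\sqrt H\log(H/\varepsilon))$.*

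The proof is in Appendix B. The lower bound uses two states, whereas the upper bound covers all state spaces and assumes nothing about mixing, reversibility or branching. When $\log(1/\varepsilon)/\log H\to\infty$, even the leading constants agree: the required sample size is $(1+o(1))\log(1/\varepsilon)/\log(1/\tau)$.

## 5. SELECTING A PLANNING HORIZON

Small bias helps only if the variance can be averaged away. As in the experiments of [1], we score a policy by its value $J(\pi)$ from a uniformly random state. Averaging is then possible if no state influences too many others. Call an MDP *$(K,t)$-dispersed* if each state can be reached in fewer than $t$ steps from at most $|S|/K$ states. Large grids and large graphs of bounded in-degree are examples.

Suppose we have $n$ training and $n$ validation samples per pair. Each of $k$ guidance discount factors yields a certainty-equivalence policy $\pi_i$, optimal for that factor in the maximum-likelihood training model. A selection rule sees all the data and returns an index $\hat\imath$. Its *excess loss* is $\max_iJ(\pi_i)-J(\pi_{\hat\imath})$.

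**Theorem 4.** *The following claims hold.*

1. *Let $0<\varepsilon\le1$ and $L=\log(4H/\varepsilon)$. If*
$$n\ge C\sqrt H\,L^2\quad\text{and}\quad\log(K/k)\ge C\,(L+HL^3/n),$$
*then some rule has expected excess loss at most $\varepsilon$ on every $(K,\lceil HL\rceil)$-dispersed MDP.*
2. *If $K,H\ge C$ and $n\le c\max\{\sqrt H,H/\log K\}$, then every rule has expected excess loss at least $cH$ on some MDP.*
3. *Suppose the cross-validation of [1] is run with $N\le H/40$ samples per pair in total, divided evenly among the folds. For every $K$, it has expected excess loss at least $H/60$ on some MDP.*

*In claims 2 and 3 the MDP is $(K,t)$-dispersed for every $t$, and the only guidance factors are $0$ and $\gamma$.*

The proof is in Appendix C. Once $K$ exceeds a fixed polynomial in $k$ and $H/\varepsilon$, claims 1 and 2 determine the sample size as $\max\{\sqrt H,H/\log K\}$ to within $O(L^3)$. The rule of claim 1 runs one weighted rollout per candidate and initial state. By claim 3, ordinary cross-validation needs order $H$ samples however large $K$ is. Claim 2 also limits the benefit of any method: reaching $\sqrt H$ requires $K=\exp(\Omega(\sqrt H))$.

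## 6. RELATED WORK

The validation problem comes from Section 6.2 of [1]. Mannor et al. [4] give large-sample expansions for the bias of the fitted model. Grünewälder and Obermayer [5] derive the optimal unbiased estimator from complete trajectories, where the number of samples per state is unrestricted. Evaluation by consuming queues of samples without reuse appears in [6].

For a binomial parameter, bias correction is polynomial approximation; see Jiao, Han and Weissman [7]. The closest statistical results concern populations of independent coins. Tian et al. [8] and Vinayak et al. [9] obtain the rates $1/n$ and $1/\sqrt{n\log K}$ for learning such a population. These are one-dimensional analogues of the two regimes in Theorem 4, and our lower bound uses the same moment-matching method, as developed in [10]. Our upper bounds handle arbitrarily many interacting rows, each of arbitrary dimension.

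For reversible chains, Chebyshev polynomials reduce $t$ steps to degree about $\sqrt t$ [11, 12]. Theorem 2 has the same Gaussian factor as Carne's bound [11], without reversibility and with degree measured per row.

Several ingredients are borrowed. Alternating combinations of Dirichlet posteriors arise in orthogonal polynomial kernels on the simplex [13]. The series $\omega$ generates Boolean cumulants [14]. The polynomial $q$ is a Hahn polynomial, and it plays the role of the low-degree approximations to AND in [15]. The last-exit criterion in Appendix A is from [16].

## 7. CONCLUSION

The unavoidable bias of validation depends on the horizon through its square root, and can be bounded independently of the number of states. In dispersed MDPs, this reduces the data needed to select a planning horizon, to an extent determined by $\log K$.

Our polynomial factors are large, and we make no claim about performance at small problem sizes. If the tolerated bias is a small constant fraction of $H$, Theorem 3 places the sample size only between $\sqrt H$ and $\sqrt H\log H$. That gap remains open.

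## APPENDIX

## A. PROOF OF THEOREM 2

Write $\sigma_s=P_s^\infty+\eta_s$, so that $\eta_s$ has total mass zero. By multilinearity,
$$F_t(\sigma)-\mu P^tr=\sum_{\emptyset\ne B\subseteq S}\Delta_{B,t},\tag{6}$$
where $\Delta_{B,t}$ is $F_t$ evaluated with $\eta_s$ for $s\in B$ and $P_s^\infty$ elsewhere.

**Lemma 1.** *Let $|r|\le1$ and $t\ge1$. Suppose each $\sigma_s$ satisfies (2) for $p=P_s$ and all $m\le t$. Then $\Delta_{B,t}=0$ if $|B|>t$, and for $1\le b\le t$,*
$$\sum_{|B|=b}|\Delta_{B,t}|\le(3t^6)^b\max\Big\{\prod_{k=1}^be_{m_k}:\ m_k\ge1,\ \sum_km_k\le t\Big\}.$$

PROOF. Only paths that depart from every state of $B$ contribute, since each $\eta_s$ has mass zero. This gives the first assertion.

*Cutting paths.* For $|z|=1$ and $y\in B$, define under the true chain
$$h_y(x)=\sum_{k<t}z^k\,\mathbb P_x(X_0,\dots,X_{k-1}\notin B,\ X_k=y),$$
$$h_\dagger(x)=\sum_{k<t}z^k\,\mathbb E_x\big[r(X_k);\ X_0,\dots,X_{k-1}\notin B\big].$$
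Then $\sum_{y\in B}|h_y|\le1$ and $|h_\dagger|\le t$. Also $|h_y|\le\bar h_y$, where $\bar h_y(x)=\sum_{k<t}P^k(x,y)$. The functions $\bar h_y$ do not depend on $B$, and
$$\sum_{y\in S}\bar h_y(x)=t\quad\text{for every }x.\tag{7}$$

Consider a path that first enters $B$ at $s_1$ and departs $m_s$ times from each $s\in B$. Give the *cell* $(s,i)$ a label $y(s,i)$: the state of the next departure from $B$ after the $i$th departure from $s$, or $\dagger$ if there is none. Cutting paths at these departures shows that $\Delta_{B,t}$ is the coefficient of $z^t$ in
$$\sum_{s_1,\,m,\,y}z^{\sum_sm_s}\,(\mu\cdot h_{s_1})\prod_{s\in B}\int\prod_{i\le m_s}h_{y(s,i)}(Y_i)\,d\eta_s.\tag{8}$$
Here $m_s\ge1$, $\sum_sm_s\le t$, and $y$ ranges over the *valid* labelings, those that list the successive exits of a walk on $B$ from $s_1$ to $\dagger$.

A labeling is valid if and only if

- (a) each $s\in B$ occurs as a label exactly $m_s-\mathbf 1\{s=s_1\}$ times, so that $\dagger$ occurs once; and
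- (b) the arrows $s\to y(s,m_s)$ form a tree directed toward $\dagger$.

Necessity follows by counting arrivals and ordering states by last departure. Conversely, follow the labels from $s_1$. By (a), the walk can stop only at $\dagger$. If it leaves the last cell of some state unused, then by (a) the target of that cell also has an unused last cell, or is $\dagger$. Following the tree, the cell labeled $\dagger$ would be unused, a contradiction.

*Making the constraints a product.* Given a valid labeling, scan the cells of $s_1$ in order, then those of $s_2$, and so on, where $s_2,s_3,\dots$ are the other states in order of first appearance as labels. Every state of $B$ is reachable from $s_1$, so the scan finds them all. For $k\ge2$, the *discovery cell* of $s_k$, where it first appears, belongs to some $s_a$ with $a<k$.

The *shape* of the labeling consists of the counts $m_k=m_{s_k}$, the discovery cells, and the tree in (b), all written in terms of the indices $1,\dots,b$. There are at most $t^b\,t^{b-1}\,b^b\le t^{3b-1}$ shapes.

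Fix a shape and the sequence $(s_1,\dots,s_b)$. Apart from (a), the constraints on the labeling now concern each cell separately:

- A discovery cell carries its prescribed state.
- A last cell carries the label prescribed by the tree.
- Each cell other than the discovery cells and the $\dagger$ cell carries $s_1$ or a state discovered earlier in the scan.

Enforce (a) by attaching a variable $\zeta_y$ to each occurrence of $y\in B$, and extracting a coefficient by integration over $|\zeta_y|=1$. Under the integral, the sum over labelings factorizes. Each cell contributes the function $\sum_y\zeta_yh_y$, summed over its allowed labels, which has modulus at most one. The exception is the $\dagger$ cell, whose function we divide by $t$. The function in the discovery cell of $s_k$ has modulus at most $\bar h_{s_k}$.

*Summing over states.* Apply (2) at each $s_a$, taking $D$ to be its set of discovery cells. There are $b-1$ such cells in all. The contribution to (8) has modulus at most
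$$t\,(3t^2)^{b-1}\Big(\prod_ke_{m_k}\Big)(\mu\cdot\bar h_{s_1})\prod_{a=1}^b\mathbb E_{y\sim\nu_a}\prod_{k\text{ discovered at }a}\bar h_{s_k}(y_k),$$
uniformly in $z$. The distribution $\nu_a$ depends only on $s_a$ and the shape.

Now drop the requirement that the states be distinct, and sum over $s_b,s_{b-1},\dots,s_1$ in that order. When we reach $s_k$, the states it discovers have been summed out, so it occurs only in one factor $\bar h_{s_k}$. By (7), each sum contributes $t$. Summing over shapes gives the factor $t^{3b-1}\cdot t\cdot(3t^2)^{b-1}\cdot t^b\le(3t^6)^b$. □

**Proof of Theorem 2.** By Theorem 1, $e_m\le3t^4e^{-n^2/2t}$ for $m\le t$. By (6) and Lemma 1, the bias is at most $\sum_{b\ge1}x^b\le2x$, where $x=9t^{10}e^{-n^2/2t}\le1/2$. □

## B. PROOF OF THEOREM 3

In the two-state chain, the mean of any estimator is a polynomial of degree at most $n$ in $p$. The lower bound is therefore (1).

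For the upper bound, let $t_0=\lceil2nH\rceil$. Since $H\ge2$, we have $\gamma^{t_0}\le e^{-2n}\le\tau^n$, and so
$$\sum_{t\ge t_0}t^{10}\gamma^t\le Ct_0^{11}\tau^n.\tag{9}$$
If $18t_0^{10}\tau^{n/2}>1$, the estimator 0, whose bias is at most $H$, meets the bound. Otherwise use $\widehat V=\sum_{t<t_0}\gamma^t\widehat F_t$. Truncation costs at most $H\tau^n$, and $\widehat F_0$ is exact. For $t\ge1$ and every $\theta\ge0$, Theorem 1 and Lemma 1 give
$$\sum_{|B|=b}|\Delta_{B,t}|\le(9t^{10}e^{-n\theta})^b(\cosh\theta)^t.\tag{10}$$

*Sets of two or more states.* Take $\cosh\theta=1/\gamma$. Then
$$e^{-2\theta}=\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}\le\tau.$$
After discounting, these sets contribute at most $t_0\sum_{b\ge2}(9t_0^{10}\tau^{n/2})^b\le162\,t_0^{21}\tau^n$.

*Single states.* Let $T_s$ be the hitting time of $s$. The functions $h_s(x)=\mathbb E_x\gamma^{T_s}$ and $u_s(x)=\mathbb E_x\sum_{k<T_s}\gamma^kr(X_k)$ do not depend on row $s$. When that row is $p$,
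$$V=\mu\cdot u_s+(\mu\cdot h_s)\frac{r(s)+\gamma\,p\cdot u_s}{1-\gamma\,p\cdot h_s}=\mu\cdot u_s+\frac{H\,(\mu\cdot h_s)}{1-\gamma/2}\sum_{m\ge0}\alpha^m(p\cdot f)(p\cdot g)^m,$$
where $f=(r(s)+\gamma u_s)/H$, $g=2h_s-1$ and $\alpha=\gamma/(2-\gamma)$. Both $f$ and $g$ are bounded by one, and $\sum_s\mu\cdot h_s\le H$. Applying Theorem 1 with $D=\emptyset$ to each term,
$$\sum_s\Big|\sum_{t\ge0}\gamma^t\Delta_{\{s\},t}\Big|\le2H^2\sum_{m\ge0}\alpha^me_{m+1}.$$
For $m<t_0$, take $\cosh\theta=1/\alpha$. Then $e^{-\theta}=\tau$, so $\alpha^me_{m+1}\le3t_0^4\tau^n$. For $m\ge t_0$, take $\theta=0$ and use $\alpha\le\gamma$ and (9). Finally, deleting the terms $t\ge t_0$ changes the left side by at most $Ct_0^{11}\tau^n$, by (10) with $\theta=0$ and (9).

The total bias is at most $Ct_0^{21}\tau^n$. The statement about sample size follows from $\log(1/\tau)=2\operatorname{artanh}(H^{-1/2})=\Theta(H^{-1/2})$. □

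## C. PROOF OF THEOREM 4

PROOF OF CLAIM 1. To keep the weights small, we bootstrap batches of samples, and only at states that a rollout visits often.

*Construction.* Let $t=\lceil HL\rceil$, $I=\lceil\log_2t\rceil=O(L)$, $n'=\lfloor n/(I+1)\rfloor$ and $\Lambda=\lceil C_0L\rceil$, for a large constant $C_0$. The hypothesis on $n$ gives $n'^2\ge4t\Lambda$.

Divide each state's validation samples into groups $0,\dots,I$ of size $n'$. Group 0 supplies the first $n'$ list entries directly. For each $i\ge1$ with $2^{i-1}n'<t$, group $i$ supplies *epoch* $i$, the positions in $(2^{i-1}n',2^in']$.

To fill epoch $i$, form $n_i=2^{i+1}\Lambda$ batches of size $b_i=\lfloor n'/n_i\rfloor$. This is possible because $n_i\le4t\Lambda/n'\le n'$. Apply the signed bootstrap of order $n_i$ to the batches, viewed as samples from $P_s^{\otimes b_i}$, and concatenate the resulting batches. Since $b_i\ge n'/(2n_i)$, at most $2^in_i$ draws fill the epoch.

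*Bias.* A product of functions of list entries is a product of functions of batches. Consider the first $m\le t$ entries. By Theorem 1, the part lying in epoch $i$ satisfies (2) with error
$$3t^4\exp\big(-n_i^2/(2\cdot2^in_i)\big)=3t^4e^{-\Lambda}\le1.$$
Write each epoch's integral as its true value plus its error, and expand the product over epochs. At most $2^I\le2t$ terms contain an error. Each true value is bounded by the i.i.d. expectation of the product of those $|f_k|$ with $k\in D$ in that epoch. Taking $\nu$ to be the uniform mixture of the resulting product distributions gives (2) with $e_m=6t^5e^{-\Lambda}$.

By Lemma 1, the bias at each time before $t$ is at most $36t^{11}e^{-\Lambda}\le\varepsilon/(8H)$. Truncation costs $H\gamma^t\le\varepsilon/4$. The total bias is at most $3\varepsilon/8$.

*Rollouts.* Start a rollout at state $x$ with weight one. When it first needs an entry of epoch $i$ at some state, draw $j$ with probability $|a_j|/A_i$, where the $a_j$ have order $n_i$ and $A_i=\sum_j|a_j|\le8^{n_i}$. Multiply the weight by $A_i\operatorname{sign}(a_j)$, and fill the epoch by the Bayesian bootstrap on the first $j$ batches.

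Let $Z_x$ be the final weight times $\sum_{u<t}\gamma^ur(X_u)$. The weights of unopened epochs would have conditional mean one, so $\mathbb EZ_x$ is the signed expectation just analyzed. A state with $m$ departures opens only epochs with $2^{i-1}n'<m$, and their orders sum to at most $8\Lambda m/n'$. Hence
$$|Z_x|\le HW,\qquad W=8^{8\Lambda t/n'}=\exp\big(O(HL^3/n)\big).$$

*Variance.* Let $\widehat J$ be the average of the $Z_x$, computed with independent internal randomness. For $x'\ne x$, recompute $Z_{x'}$ after replacing, by fresh copies, the samples of all states read by the rollout from $x$. The result has the same law as $Z_{x'}$ and is independent of $Z_x$. It equals $Z_{x'}$ unless $x'$ can reach one of those states in fewer than $t$ steps. At most $t|S|/K$ states can do so, including $x$ itself. Therefore
$$\operatorname{Var}\widehat J\le2H^2W^2t/K\le\varepsilon^2/(64k),$$
by the hypothesis on $K$.

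Condition on the training data and select the candidate with the largest $\widehat J$. The expected excess loss is at most $2\,\mathbb E\max_i|\widehat J(\pi_i)-J(\pi_i)|\le2(3\varepsilon/8+\varepsilon/8)=\varepsilon$. □

**The hard instances.** Take $K$ disconnected pieces, each with three states $d,u,o$ and two actions, and fix $\kappa\in(0,H)$.

- State $o$ is absorbing and pays 0.
- At $u$ in piece $i$, one action pays 1 and stays with probability $p_i$, otherwise moving to $o$. The other action pays 0 and moves to $o$.
- At $d$, *waiting* pays $\gamma\kappa/H$ and stays, while *entering* pays 0 and moves to $u$. The two choices have values $\gamma\kappa$ and $\gamma v(p_i)$.

Guidance factor 0 always waits. With fewer than $\kappa$ training samples, guidance factor $\gamma$ enters exactly when all training samples at $u$ stay, since otherwise $v(\hat p_i)\le1/(1-\hat p_i)<\kappa$. Thus
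$$J(\pi_\gamma)-J(\pi_0)=\frac\gamma3\,G,\qquad G=\frac1K\sum_i\mathbf 1\{\hat p_i=1\}\big(v(p_i)-\kappa\big).\tag{11}$$

PROOF OF CLAIM 2. Let $\ell=\min\{\lfloor\sqrt{H-1}\rfloor,\lceil\log_2K\rceil+2\}$ and $\delta=\ell^2/(H-1)$. After rescaling $[1-\delta,1]$ to $[0,1]$, the function $v$ is $H/(1+\ell^2)$ times the two-state value for horizon $1+\ell^2$. By (1), its distance from polynomials of degree at most $\ell$ is
$$\frac{H\ell^2}{2(1+\ell^2)}\,e^{-2\ell\operatorname{arsinh}(1/\ell)}\ge\frac H{30}.$$
If a continuous function on a compact interval is at uniform distance $E$ from these polynomials, then two probability distributions with equal first $\ell$ moments give it means differing by $2E$ [10]. So there are such distributions $\xi_0,\xi_1$ on $[1-\delta,1]$ with $\mathbb E_1v-\mathbb E_0v\ge H/15$. In world $w\in\{0,1\}$, draw the $p_i$ independently from $\xi_w$.

The laws of one piece's $2n$ samples in the two worlds are within total variation $1/(4K)$. If $\ell=\lfloor\sqrt{H-1}\rfloor$, then $2n\le\ell$ for small $c$, and the laws coincide. Otherwise $4en\delta/\ell\le1/2$ for small $c$. Expanding the product law in powers of $1-p$ then bounds the distance by
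$$\sum_{j>\ell}\binom{2n}{j}(2\delta)^j\le2^{-\ell}\le\frac1{4K}.$$
The complete datasets are therefore within total variation $1/4$.

Let $g_w=\mathbb E_w[p^n(v(p)-\kappa)]$, and choose $\kappa\in[1,H]$ so that $g_1=-g_0=:g$. We have $\gamma^np^nv(p)=v(p)-\sum_{j<n}\gamma^jp^j$, and moments of order at most $n$ differ by at most $1/(4K)$ between the worlds. Hence $2g\ge H/15-H/(2K)$, so $g\ge H/40$. It follows that $n<g\le\kappa\le H-g$, so (11) applies.

In world $w$, $\mathbb E|G-g_w|\le H/\sqrt K$. The probabilities of choosing $\pi_0$ in world 1 and $\pi_\gamma$ in world 0 sum to at least $3/4$. So the two expected excess losses sum to at least
$$\frac\gamma3\Big(\frac{3g}4-\frac{2H}{\sqrt K}\Big)\ge2cH.$$
Some fixed choice of the $p_i$ therefore gives expected excess loss at least $cH$. □

PROOF OF CLAIM 3. Take $\kappa=H/2$ and all $p_i=1-1/(10N)$, so that $v(p_i)\le H/4$. In each piece, all $N$ samples at $u$ stay with probability at least $0.9$. By Markov's inequality, with probability at least $0.8$ this happens in more than half of the pieces.

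In every fold, such a piece favors guidance factor $\gamma$ by $\gamma H/2$ in validation value at $d$. Any other piece favors guidance factor 0 by at most that amount. So cross-validation chooses $\gamma$, and by (11) it loses at least $\gamma H/24$. The expected excess loss is at least $\gamma H/30\ge H/60$. □

## REFERENCES

[1] N. Jiang, A. Kulesza, S. Singh, and R. Lewis. The dependence of effective planning horizon on model accuracy. In *AAMAS*, 2015.

[2] N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

[3] D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9, 1981.

[4] S. Mannor, D. Simester, P. Sun, and J. N. Tsitsiklis. Bias and variance approximation in value function estimates. *Management Science*, 53(2), 2007.

[5] S. Grünewälder and K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. arXiv:0908.3458.

[6] T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. Offline evaluation of online reinforcement learning algorithms. In *AAAI*, 2016.

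[7] J. Jiao, Y. Han, and T. Weissman. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

[8] K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

[9] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

[10] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

[11] T. K. Carne. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

[12] S. Sachdeva and N. Vishnoi. Approximation theory and the design of fast algorithms. arXiv:1309.4882.

[13] R. C. Griffiths and D. Spanò. Orthogonal polynomial kernels and canonical correlations for Dirichlet measures. *Bernoulli*, 19, 2013.

[14] R. Speicher and R. Woroudi. Boolean convolution. In *Free Probability Theory*, Fields Institute Communications 12, 1997.

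[15] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16, 1996.

[16] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28, 1951.
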